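# Where Training With a Robust Loss Ends, and When It Memorises Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible models trained with a robust loss function, such as mean absolute error (MAE), are often seen to ignore wrong labels, although the global minimisers of the training loss fit them. We determine where such training ends. For overparameterised linear and kernel models, gradient flow from almost every initialisation converges in direction to the maximum-margin classifier of the examples it fits, and leaves every other example on or beyond the opposite margin. The same holds for smooth deep homogeneous networks under a non-degeneracy condition, with KKT points in place of maximisers. A model can therefore disagree with a label permanently only if the example is not a support vector, and this makes the observed robustness transient in standard settings. On a Gaussian mixture in dimension $d\gg n$, with flip probability $\omega$, all but a vanishing fraction of the wrong labels are eventually memorised. Above the sharp threshold $d=2\frac{1-\omega}{\omega}n\log n$, training ends at the same classifier as with cross-entropy. In higher dimension, we also find the exact exponent of the delay. MAE memorises at time $\exp((\beta\mathsf C+o(1))n)$, where $\beta$ is the signal-to-noise ratio of the inputs and $\mathsf C$ is the Shannon capacity of the label noise.

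## 1 Introduction and preview of contribution

Robust loss functions are usually justified through their risk minimisers. For symmetric losses (Ghosh et al., 2017; Lemire Paquin et al., 2026) and asymmetric losses (Zhou et al., 2021), suitable label noise leaves these minimisers unchanged. The argument concerns infinite data, whereas an overparameterised model can fit every label in a finite sample.

Olmin and Lindsten (2022) exposed this gap with an experiment. A network trained with categorical cross-entropy (CCE) memorised noisy labels, while the same network trained with MAE for ten times as long did not. When MAE training was started from the CCE solution, however, the network remained overfitted and reached a lower loss. They inferred that the first MAE run had been caught in a local minimum, and noted that the theory of robust losses says nothing about such minima. This raises the question that we study. What are the solutions in which a robust loss can hold a flexible model, and is the clean classifier among them?

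For CCE, the end point of training is well understood. It is the maximum-margin classifier for linear models (Soudry et al., 2018), and a Karush–Kuhn–Tucker (KKT) point of the margin problem for deep networks (Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025). These results assume either that the loss keeps pushing on badly misclassified examples or that all labels have already been fitted. Both assumptions exclude the behaviour for which robust losses are used.

Analyses of training under label noise have largely concerned the square loss or CCE (Li et al., 2020; Liu et al., 2020; Boncoraglio and Zdeborová, 2026). For robust losses, Ou and Zhang (2023) interpret the dynamics through implicit example weights, without identifying a limit.

As a first contribution, we:

**Characterise the End Point of Training.** For MAE and the other losses of Definition 2.1, we show that training splits the sample into fitted and abandoned examples (Theorem 3.1). The limit satisfies the optimality conditions of the margin problem for the fitted examples alone. Each abandoned example is misclassified by at least the same margin. For overparameterised linear models, this condition describes the possible end points exactly, up to its boundary case (Theorem 3.4).

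As a second contribution, we:

**Show That Memorisation Is Postponed.** In binary classification with such models, the clean labelling is a possible end point only if none of its support vectors is mislabelled. For the Laplace kernel and the ReLU neural tangent kernel, the probability of this event tends to zero (Proposition 3.6). For a high-dimensional Gaussian mixture, nearly all wrong labels are memorised, and we locate the dimension above which all of them are (Theorem 3.7). Finally, we compute the exponent of the time that MAE spends on the clean labelling before it switches to the noisy one (Theorem 3.8).

Two earlier results resemble our description of the limit. In ramp-loss support vector machines, outliers cease to be support vectors (Collobert et al., 2006). A single ReLU unit can converge to the maximum-margin direction of a subset of the data (Xu et al., 2018). In both cases, the ignored examples have exactly zero gradient. Here every example keeps pulling towards its label, and the main task is to decide when that pull can be balanced forever.

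Our proofs use the margin monotonicity idea of Lyu and Li (2020). The use of a Łojasiewicz inequality to control directions follows Kurdyka, Mostowski and Parusiński (2000) and Ji and Telgarsky (2020). We also extend the principle that gradient methods avoid strict saddles (Lee et al., 2016) to the saddles at infinity that arise here.

## 2 Preliminaries

The training set consists of inputs $x_1,\dots,x_n$ and observed labels $\tilde y_1,\dots,\tilde y_n$ from $K$ classes. The clean labels are $y_1,\dots,y_n$. A model has parameters $\theta$ in a Euclidean space and logits $z(\theta,x)\in\mathbb R^K$, which are mapped to probabilities by the softmax function.

For $k\ne\tilde y_i$, define
$$m_{ik}(\theta)=z_{\tilde y_i}(\theta,x_i)-z_k(\theta,x_i),\qquad m_i(\theta)=\min_{k\neq\tilde y_i}m_{ik}(\theta).$$
Example $i$ is *fitted* if $m_i>0$. A wrong label that is fitted is *memorised*. The probability assigned to the observed label is $p_i=(1+\sum_ke^{-m_{ik}})^{-1}$.

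In binary classification, we use labels $\pm1$ and a scalar score $z$, so that $m_i=\tilde y_iz(\theta,x_i)$. Under *simple non-uniform noise*, label $i$ is flipped independently with probability $\omega(x_i)<1/2$. The noise is *symmetric* if $\omega$ is constant.

### 2.1 Loss Functions and Training

**Definition 2.1 (Bounded-slope loss).** A loss has bounded slope if it equals $h(p_i)$, where $h\in C^2[0,1]$, $h(1)=0$ and $h'<0$ on $[0,1]$.

MAE corresponds to $h(p)=2(1-p)$. Appendix A lists further examples. CCE and its unbounded slope are excluded.

Training is by gradient flow,
$$\dot\theta_t=-\nabla R(\theta_t),\qquad R(\theta)=\sum_{i=1}^nh(p_i).$$
Using the average loss would multiply all times by $n$.

### 2.2 Models and Margin Problems

**Definition 2.2 (Smooth homogeneous model).** A model is smooth and homogeneous of degree $L\ge1$ if each $z(\cdot,x_i)$ is semialgebraic, has a locally Lipschitz gradient, and satisfies $z(c\theta,x_i)=c^Lz(\theta,x_i)$ for $c>0$. It is an *overparameterised linear model* if it is linear in $\theta$ and all the gradients $\nabla m_{ik}$ are linearly independent.

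The first class contains bias-free networks of any depth and width with activation $t\mapsto\max(0,t)^q$, for an integer $q\geq 2$. The second contains every kernel model with an invertible Gram matrix. For a kernel model, we take the parameter space to be the finite-dimensional space spanned by the training features.

For $I\subseteq\{1,\dots,n\}$, the margin problem of $I$ is
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad m_{ik}(\theta)\ge1\ \text{ for all } i\in I,\ k\neq\tilde y_i.\tag{$P_I$}$$
A feasible $\theta$ is a *KKT point* if $\theta=\sum_{i\in I}\sum_k\lambda_{ik}\nabla m_{ik}(\theta)$, where $\lambda_{ik}\ge0$, and $\lambda_{ik}=0$ unless $m_{ik}(\theta)=1$. Examples with a positive multiplier are *support vectors*.

**Definition 2.3 (Regular trajectory).** Let $\gamma(\theta)=\min_i|m_i(\theta)|$. A pair $(i,k)$ is *active* at $\theta$ if $m_{ik}=m_i$ and $|m_i|=\gamma$. The point $\theta$ is regular if $\gamma(\theta)>0$ and the gradients $\nabla m_{ik}(\theta)$ of the active pairs are linearly independent. A trajectory is regular if $\|\theta_t\|\to\infty$ and every accumulation point of $\theta_t/\|\theta_t\|$ is regular.

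This condition replaces the assumption, standard for deep networks, that all labels are fitted. It requires a definite prediction on each training input, but the prediction may disagree with the label.

## 3 Main results

We address three questions about training with a bounded-slope loss.

- **(A)** Which classifiers can training converge to?
- **(B)** Can it keep the clean labels forever?
- **(C)** If not, how long does it keep them?

The proofs are given in Appendix B.

### 3.1 The End Point of Training

**Theorem 3.1.** *Consider any training set, any bounded-slope loss and any smooth homogeneous model. Outside a Lebesgue-null set of initialisations, every regular trajectory has a limit*
$$\bar\theta=\lim_{t\to\infty}\frac{\theta_t}{(\log t)^{1/L}}.$$
*If $I$ is the set of examples fitted by $\bar\theta$, then $\bar\theta$ is a KKT point of $(P_I)$, and $m_i(\bar\theta)\le-1$ for every $i\notin I$.*

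The mechanism is a difference in stability. If a fitted example approaches the decision boundary, its gradient grows and pushes it back. If an abandoned example approaches the boundary, its gradient also grows, but pulls it further. A balance in which an abandoned example carries positive weight is therefore unstable. There is a converse.

**Proposition 3.2.** *In the setting of Theorem 3.1, suppose that $(P_I)$ is feasible and that each of its global minimisers satisfies $m_i<-1$ for all $i\notin I$. Then, for a non-empty open set of initialisations, the set of fitted examples equals $I$ at all times.*

The regularity hypothesis is automatic for overparameterised linear models. For binary bias-free networks and generic inputs, its linear independence requirement is automatic.

**Lemma 3.3.**

1. *Every trajectory of an overparameterised linear model is regular.*
2. *Let $K=2$, and let a smooth homogeneous model be jointly semialgebraic in $(\theta,x)$ and positively homogeneous in $x$ of some positive degree. For almost every $(x_1,\dots,x_n)$ and all labels, every $\theta$ with $\gamma(\theta)>0$ is regular.*

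For an overparameterised linear model, $(P_I)$ has a unique solution $w_I$. We call $I$ *terminal* if $m_i(w_I)\le-1$ for all $i\notin I$, and *strictly terminal* if these inequalities are strict. The following theorem answers (A).

**Theorem 3.4.** *For an overparameterised linear model, any bounded-slope loss and almost every initialisation, $\theta_t/\log t\to w_I$ for a terminal set $I$. Conversely, if $I$ is strictly terminal, then $\theta_t/\log t\to w_I$ for a non-empty open set of initialisations.*

The terminal sets do not depend on the loss. In particular, the symmetry and asymmetry conditions that govern risk minimisers have no influence on them. The full sample is always terminal, and its solution is the classifier selected by CCE.

### 3.2 Permanent Robustness

From now on, we consider binary classification with an overparameterised linear model. A set $I$ corresponds to the labelling $\hat y\in\{\pm1\}^n$ that agrees with $\tilde y$ exactly on $I$, and we call $\hat y$ terminal if $I$ is. Let $S(\hat y)$ be the set of support vectors of the maximum-margin classifier for the relabelled sample $(x_i,\hat y_i)_{i\le n}$.

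**Corollary 3.5.** *A labelling $\hat y$ is terminal if and only if $\hat y_i=\tilde y_i$ for all $i\in S(\hat y)$. Under simple non-uniform noise, conditionally on the clean sample, the clean labelling is terminal with probability*
$$\prod_{i\in S(y)}(1-\omega(x_i)).$$

A single mislabelled support vector thus drives almost every trajectory away from the clean labelling, however confidently the initial model predicts it. The next result shows that this is typical for rough kernels.

We say that a continuous, strictly positive definite kernel $\mathsf k$ on $\mathcal X$ has a *cusp* if $\mathsf k(x,\cdot)$ is differentiable at all other points of $\mathcal X$ and, for some $c>0$,
$$\mathsf k(x,x')=\mathsf k(x,x)-c\|x-x'\|+o(\|x-x'\|)\quad\text{as }x'\to x.$$

**Proposition 3.6.**

1. *For the Laplace kernel $e^{-|x-x'|}$ on the real line, any distinct inputs and any labels, the only terminal labelling is $\tilde y$.*
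2. *Let the input distribution be atomless, with support $\mathcal X$ equal to the union of two disjoint compact sets, one for each clean class. Suppose that every point of $\mathcal X$ is an interior point of a unit-speed $C^1$ curve in $\mathcal X$. Let the kernel have a cusp, and let its reproducing kernel Hilbert space contain a function with $yf\geq1$ on $\mathcal X$. For an i.i.d. sample with symmetric noise $\omega>0$, the probability that the clean labelling is terminal tends to zero as $n\to\infty$.*

The curve condition holds for domains with smooth boundary in dimension at least two. The kernel conditions hold for the Laplace kernel. They also hold for the two-layer ReLU neural tangent kernel on a compact subset of an open hemisphere (see Du et al., 2019, and Bietti and Mairal, 2019, for its positive definiteness and its function space).

Leaving the clean labelling does lead to memorisation. Suppose that there are $n_-$ wrong labels and that the loss is at some time below $(n_-+1)h(0)$, as it is for a sufficiently confident clean classifier. At most $n_-$ examples are then abandoned in the limit. Hence any final labelling other than the clean one memorises a wrong label.

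In high dimension, we can say how much is memorised. We use a signal-plus-noise model of the kind common in the study of benign overfitting (e.g. Cao et al., 2022):
$$x_i=(\sqrt\beta\,y_i,\ \zeta_i)\in\mathbb R^{1+d},\qquad\zeta_i\sim\mathcal N(0,\mathrm{Id}/d),\qquad z(\theta,x)=\langle\theta,x\rangle.\tag{1}$$
The $\zeta_i$ are independent of each other and of the labels. The signal-to-noise ratio $\beta>0$ and the symmetric noise rate $\omega\in(0,1/2)$ are fixed. Set
$$d_c=2\,\frac{1-\omega}{\omega}\,n\log n.$$

**Theorem 3.7.** *Consider (1) with $d/n\to\infty$ and any bounded-slope loss, and fix $\varepsilon>0$. The following hold with probability tending to one.*

1. *From almost every initialisation, training eventually fits all but $O(n^2/d)=o(n)$ of the observed labels.*
2. *If $d\ge(1+\varepsilon)d_c$, then from almost every initialisation, training eventually fits every observed label and converges in direction to the same classifier as CCE.*
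3. *If $d\le(1-\varepsilon)d_c$, then from a non-empty open set of initialisations, training abandons a wrong label forever.*

The scale $n\log n$ is also the one at which all examples become support vectors (Hsu et al., 2021; Ardeshir et al., 2021). Those results concern a single labelling, while parts 1 and 2 require control over all $2^n$ labellings.

### 3.3 The Time of Memorisation

The answer to (B) is thus negative in these models. We now turn to (C). Let
$$\mathsf C(\omega)=\log2+\omega\log\omega+(1-\omega)\log(1-\omega)$$
be the capacity, in nats, of the binary symmetric channel that produces the noisy labels.

**Theorem 3.8.** *Consider (1) with $d/(n\log n)^2\to\infty$, and train with MAE from $\theta_0=0$. For every $\varepsilon>0$, with probability tending to one, the model predicts*

- *the clean label on every training input for all $0<t\le\exp(n(\beta\mathsf C(\omega)-\varepsilon))$;*
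- *the observed label on every training input for all $t\ge\exp(n(\beta\mathsf C(\omega)+\varepsilon))$.*

*With CCE, all observed labels are fitted for $t\ge3n\log^2(4n)$.*

The capacity enters as follows. On a suitable internal clock $v$, the margin contributed by the signal is approximately
$$\beta n\,\big[(1-\omega)\log(1+v)+\omega\log(1-v)\big].$$
The bracket is the growth rate of a gambler who stakes a fraction $v$ of their wealth on each noisy label (Kelly, 1956). It rises to $\mathsf C(\omega)$ and then falls back to zero. Since the gradient of MAE is exponentially small in the margin, the training time is dominated by the passage over this maximum.

## 4 Discussion

The model of Theorem 3.8 reproduces all three observations of Olmin and Lindsten (2022). CCE memorises quickly. MAE from the standard initialisation keeps the clean labels over any polynomial time horizon. MAE from a late CCE iterate keeps the memorised labels and has a lower loss.

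Nevertheless, the MAE objective in this model has no stationary point, and almost every trajectory approaches its global infimum. Such observations therefore do not imply a local minimum. Where permanent traps exist in overparameterised linear models, they lie at infinity, and Theorem 3.4 gives a test for them.

The results also bear on the comparison between robust and strictly proper losses. In the setting of Theorem 3.8, MAE and CCE end at the same classifier, but MAE stays on the clean labelling exponentially longer. It does so by becoming exponentially confident. The delay thus comes from the same drive towards one-hot predictions that makes MAE unreliable when the clean labels are uncertain.

Our analysis has limits. It treats gradient flow, and for nonlinear models it assumes a regular trajectory. The smoothness assumption excludes finite ReLU and LeakyReLU networks, so the original experiment is not literally covered. The theorems concern memorisation of training labels, which need not harm test accuracy. In fixed dimension at least two, Proposition 3.6 leaves open how many wrong labels are eventually memorised.

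## 5 Conclusion

We have described the limit of gradient flow for MAE and related robust losses. Training fits a subset of the examples, reaches a maximum-margin solution for that subset (a KKT point, for deep networks), and can abandon only examples that are not support vectors. In standard overparameterised models, this rules out the clean classifier as an end point. The benefit of the robust loss is then a delay, whose exponent, in a high-dimensional mixture, is proportional to the capacity of the label noise.

---

# Supplementary material

## A Loss functions and standard facts

The following losses have bounded slope. Reverse cross-entropy is due to Wang et al. (2019), and the last three are due to Zhou et al. (2021).

| Loss | $h(p)$ | Parameters |
|---|---|---|
| MAE | $2(1-p)$ | |
| Reverse cross-entropy | $a(1-p)$ | $a>0$ |
| Asymmetric generalised cross-entropy | $((a+1)^q-(a+p)^q)/q$ | $a,q>0$ |
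| Asymmetric unhinged | $((a-p)^q-(a-1)^q)/q$ | $a>1$, $q>0$ |
| Asymmetric exponential | $e^{-p/a}-e^{-1/a}$ | $a>0$ |

We use three standard facts.

**(F1) Łojasiewicz inequality** (Kurdyka, 1998). Let $\Lambda$ be $C^1$ and semialgebraic, let $B$ be bounded, and let $v\in\mathbb R$. There are $\vartheta\in[1/2,1)$ and $C$ such that $|\Lambda-v|^\vartheta\le C\|\nabla\Lambda\|$ at all points of $B$ where $|\Lambda-v|$ is sufficiently small.

**(F2) Sard's theorem** (Kurdyka, Orro and Simon, 2000). The critical values of a $C^1$ semialgebraic map form a null set.

**(F3) Gaussian Gram matrices.** Let $Z$ be the Gram matrix of $n\le d$ independent $\mathcal N(0,\mathrm{Id}/d)$ vectors, and let $E=Z-\mathrm{Id}$. With probability tending to one, simultaneously for all non-empty index sets $T$,
$$\|E_{TT}\|\le C\sqrt{|T|\log(en/|T|)/d}.$$
This follows from Vershynin (2018, Theorem 4.6.1) and a union bound.

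Below, $c$ and $C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## B Complete proofs

### B.1 Proof of Theorem 3.1

The flow exists for all $t\ge0$, since $\|\theta_t-\theta_0\|^2\le tR(\theta_0)$. Let $p_{ik}=p_ie^{-m_{ik}}$ be the probability of class $k\ne\tilde y_i$. Then
$$-\nabla R=\sum_{i,k}\phi_{ik}\nabla m_{ik},\qquad\phi_{ik}=|h'(p_i)|\,p_ip_{ik}\asymp e^{-|m_i|-(m_{ik}-m_i)},\tag{2}$$
where we used $p_i\asymp\min(1,e^{m_i})$. Differentiation gives
$$\frac{\partial\log\phi_{ik}}{\partial m_{il}}=-\mathbf 1_{k=l}+\Big(2+\frac{p_ih''(p_i)}{h'(p_i)}\Big)p_{il}.\tag{3}$$
In particular, $\log\phi_{ik}$ is a Lipschitz function of the margins.

Fix a regular trajectory and write $\rho=\|\theta\|$. All statements in Steps 1–4 concern sufficiently large times, and constants may depend on the trajectory. By compactness, $\gamma(\theta)\asymp\rho^L$, so $|m_i|\to\infty$ for every $i$. Moreover,
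$$\|\nabla R\|\asymp\rho^{L-1}\sum_{i,k}\phi_{ik}.\tag{4}$$
The upper bound follows from homogeneity. If the lower bound failed, we could take a sequence of times along which it fails and along which both $\theta/\rho$ and $\phi/\sum\phi_{ik}$ converge. By (2), the limiting weights would be supported on active pairs. They would give a linear dependence among the active gradients, contrary to regularity.

**Step 1: Fitted and abandoned examples do not cancel.** This step uses only (4) and $|m_i|\to\infty$.

Let $\tau_i$ be the eventual sign of $m_i$. Put $I=\{i:\tau_i=1\}$ and $D=\{i:\tau_i=-1\}$. The function $F=R-|D|h(0)$ decreases strictly to zero along the trajectory. Define
$$u=-\log F,\qquad a_{ik}=\phi_{ik}/F,\qquad A=\sum_{i,k}a_{ik}.$$
Then $\nabla u=\sum a_{ik}\nabla m_{ik}$. We use $u$ as the time variable and denote derivatives with respect to it by primes, so that $\theta'=\nabla u/\|\nabla u\|^2$.

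Taylor expansion of $h$ at $0$ and at $1$ gives
$$F=\sum_{i,k}\tau_i\phi_{ik}+O(e^{-2\gamma(\theta)}).\tag{5}$$
As $\sum\phi_{ik}\asymp e^{-\gamma(\theta)}$, it follows that $A\ge c$.

By (4), $|m_{ik}'|\le C/A$. By (3), therefore, $(\log A)'\ge1-C_0/A$ for some constant $C_0$. If $A$ ever exceeded $2C_0$, it would grow at least as fast as a multiple of $e^{u/2}$ from then on. The derivatives $m_{ik}'$ would be integrable, contradicting $|m_i|\to\infty$. Hence
$$A\asymp1,\qquad\gamma(\theta)=u+O(1),\qquad\sum_{i,k}\tau_ia_{ik}=1+O(e^{-u}).\tag{6}$$

**Step 2: The normalised norm is almost decreasing.** Let $r_{ik}=(|m_i|-u)+(m_{ik}-m_i)$. By (2) and (6), we have $r_{ik}\ge-C$, $a_{ik}\asymp e^{-r_{ik}}$ and $|m_{ik}-\tau_iu|\le r_{ik}+C$. Thus
$$\sqrt{a_{ik}}\;|m_{ik}-\tau_iu|\le C.\tag{7}$$
Euler's identity now gives
$$\langle\nabla u,\theta\rangle=L\sum_{i,k}a_{ik}m_{ik}=L(u+O(1))>0.$$
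Let $\alpha\in[0,\pi/2)$ be the angle between $\theta$ and $\nabla u$. Then
$$(\log\rho^L)'=\frac{L\cos^2\alpha}{\langle\nabla u,\theta\rangle}=\frac{\cos^2\alpha}{u}+O(u^{-2}).\tag{8}$$

Put $\xi=\theta/u^{1/L}$. For a sufficiently large constant $C_1$, the function $V=L\log\|\xi\|+C_1/u$ satisfies
$$-uV'\ge\sin^2\alpha+1/u.\tag{9}$$
By regularity and (6), $\|\xi\|\asymp1$. Consequently, $V$ decreases to a finite limit $V_\infty$, the norm $\|\xi\|$ converges to some $r>0$, and $\liminf\alpha=0$.

**Step 3: The direction converges.** Consider the $C^1$ semialgebraic function
$$\Lambda(\xi,q)=\tfrac12\|\xi\|^2-\sum_{i,k}q_{ik}^2\,(m_{ik}(\xi)-\tau_i).$$
Evaluate it along the trajectory at
$$q_{ik}=\sqrt{\kappa a_{ik}},\qquad\kappa=\frac{\|\xi\|}{\|\sum a_{ik}\nabla m_{ik}(\xi)\|}\asymp1.$$
The vectors $\xi$ and $\sum q_{ik}^2\nabla m_{ik}(\xi)$ have the same length and make the angle $\alpha$. Therefore $\|\nabla_\xi\Lambda\|\le C\sin\alpha$. By (7), also $\|\nabla_q\Lambda\|\le C/u$ and $\Lambda=\|\xi\|^2/2+O(1/u)$.

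Let $N=\sin\alpha+u^{-1/2}$. Since $V-V_\infty\le C(|\Lambda-r^2/2|+1/u)$, (F1) yields $(V-V_\infty)^\vartheta\le CN$. Together with (9), this gives
$$-\big((V-V_\infty)^{1-\vartheta}\big)'\ge cN/u.$$
Hence $N/u$ is integrable. The speed of $\theta/\rho$ is $\|\theta'\|\sin\alpha/\rho\le CN/u$, so the direction converges. Thus $\xi\to\bar\theta$ for a regular point $\bar\theta$, and $\gamma(\bar\theta)=1$ by (6).

Write $J_{ik}=\nabla m_{ik}(\bar\theta)$. Consider any sequence of times tending to infinity along which $\alpha\to0$. Every accumulation point $\bar a$ of $a$ along this sequence is non-negative, is supported on the active pairs of $\bar\theta$, and satisfies
$$\sum_{i,k}\tau_i\bar a_{ik}=1,\qquad\sum_{i,k}\bar a_{ik}J_{ik}=\frac{L\bar\theta}{\|\bar\theta\|^2}.\tag{10}$$
Here the constant of proportionality follows by taking the inner product with $\bar\theta$. By linear independence, (10) determines $\bar a$. Hence $a\to\bar a$ along every such sequence.

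**Step 4: The weights converge.** We show that $\alpha\to0$. Define
$$\Phi=\sum_{i,k}\bar a_{ik}(m_{ik}(\theta)-\tau_iu)=\sum_{i,k}\bar a_{ik}m_{ik}(\theta)-u.$$
By (10) and homogeneity,
$$\sum_{i,k}\bar a_{ik}\nabla m_{ik}(\theta)=Lu\theta/\rho^2+o(u^{1-1/L}).$$
Since $\|\theta'\|\asymp u^{1/L-1}$, equation (8) gives
$$\Phi'=-\sin^2\alpha+o(1).\tag{11}$$

On the other hand, with $a_i=\sum_ka_{ik}$, the definition of $\phi_{ik}$ gives
$$m_{ik}-u=\log\frac{|h'(1)|}{a_{ik}}+o(1)\quad(i\in I),\qquad m_{ik}+u=\log\frac{a_i^2}{|h'(0)|\,a_{ik}}+o(1)\quad(i\in D).$$
Only pairs with $\bar a_{ik}>0$ occur in $\Phi$. Up to $o(1)$, $\Phi$ is therefore a function of $a$ that is continuous at $\bar a$. By Step 3, there is a constant $\bar\Phi$ such that $\Phi$ is arbitrarily close to $\bar\Phi$ whenever $u$ is large enough and $\alpha$ is small enough.

The derivatives $a'$ and $\xi'$ are bounded, so $\sin^2\alpha$ is Lipschitz in $u$. Suppose that $\limsup\sin^2\alpha>2\delta>0$, and take $\eta\in(0,\delta)$. Since $\liminf\alpha=0$, there are arbitrarily late intervals on which $\sin^2\alpha\ge\eta$, with equality at both ends, and on which $\sin^2\alpha$ reaches $2\delta$.

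By (11), $\Phi$ falls by at least $c\delta^2$ on every sufficiently late interval of this kind, where $c$ does not depend on $\eta$. For small $\eta$, both end values are within $c\delta^2/3$ of $\bar\Phi$. This is a contradiction, so $\alpha\to0$ and $a\to\bar a$.

We now return to the original time. With $g=L/\|\bar\theta\|$,
$$\frac{d}{dt}e^u=\|\nabla u\|^2=(g^2+o(1))\,u^{2-2/L}.$$
Hence $e^uu^{2/L-2}\sim g^2t$ and $u\sim\log t$. Writing $s=\log t$, we have proved that
$$\theta_t/s^{1/L}\to\bar\theta,\qquad b_{ik}(t):=t\,s^{2-2/L}\phi_{ik}\to\bar b_{ik}:=\bar a_{ik}/g^2.\tag{12}$$

If $\bar b$ vanishes on all pairs with $i\in D$, then (10) and $\gamma(\bar\theta)=1$ give the conclusions of the theorem. Otherwise, we call the limit $(\bar\theta,\bar b)$ *unstable*.

**Step 5: Unstable limits attract a null set.** Fix an unstable limit and put $\bar b_i=\sum_k\bar b_{ik}$. For $i\in D$ with $\bar b_i>0$, let $\bar J_i=\sum_k(\bar b_{ik}/\bar b_i)J_{ik}$. For all other $i$, let $\bar J_i=0$. Define the symmetric matrix
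$$H=\sum_{i,k}\bar b_{ik}J_{ik}J_{ik}^\top-2\sum_{i\in D}\bar b_i\bar J_i\bar J_i^\top.$$
Take $j\in D$ with $\bar b_j>0$. By linear independence, some vector $v$ has inner product $1$ with the active gradients of example $j$, and $0$ with all other active gradients. Then $v^\top Hv=-\bar b_j<0$. Let $\Pi\neq0$ be the orthogonal projection onto the sum of the negative eigenspaces of $H$, and let $-\lambda$ be the negative eigenvalue closest to zero.

Consider two trajectories $\theta$ and $\theta^\dagger$ whose normalised states $(\theta_t/s^{1/L},b(t))$ stay within distance $\delta$ of $(\bar\theta,\bar b)$ for all $t\ge t_0$. Put $\Delta=\theta-\theta^\dagger$. We claim that, for $t_0$ large enough depending on $\delta$,
$$\frac{d\Delta}{ds}=-H\Delta+O(\delta)\|\Delta\|,\tag{13}$$
with a constant that depends on the fixed limit but not on the two trajectories.

To prove the claim, write the flow as
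$$\frac{d\theta}{ds}=s^{1/L-1}\sum_{i,k}b_{ik}\nabla m_{ik}(\theta/s^{1/L}).$$
Since the gradients are locally Lipschitz, their differences contribute $O(\|\Delta\|/s)$ to $d\Delta/ds$. For the differences of the weights, note first that
$$m_{ik}(\theta)-m_{ik}(\theta^\dagger)=s^{1-1/L}\big(\langle J_{ik},\Delta\rangle+O(\delta)\|\Delta\|\big).$$
Also, $b_{ik}-b_{ik}^\dagger=b^\circ_{ik}(\log\phi_{ik}-\log\phi^\dagger_{ik})$ for some $b_{ik}^\circ$ between $b_{ik}$ and $b^\dagger_{ik}$. We deduce that
$$b_{ik}-b_{ik}^\dagger=s^{1-1/L}\big(\bar b_{ik}\langle2\bar J_i-J_{ik},\Delta\rangle+O(\delta)\|\Delta\|\big).\tag{14}$$

Indeed, if $\bar b_{ik}=0$, then (14) follows from $b^\circ_{ik}\le\delta$ and the Lipschitz property of $\log\phi_{ik}$. If $\bar b_{ik}>0$, integrate (3) along the segment between the two margin vectors of example $i$. At both ends, $p_{il}=O(\delta)$ if $i\in I$. If $i\in D$, then $p_i=O(\delta)$ and $p_{il}=\bar b_{il}/\bar b_i+O(\delta)$ at both ends. The same estimates hold along the segment, because the probability vector there is a normalised geometric interpolation of its end values. This proves (14), and hence (13).

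Choose $\delta$ so that the error in (13) is at most $\lambda\|\Delta\|/8$. Put $X=\|\Pi\Delta\|^2$ and $Y=\|(\mathrm{Id}-\Pi)\Delta\|^2$. Whenever $X\ge Y$,
$$\frac{d}{ds}(X-Y)\ge2\lambda X-\frac\lambda4(X+Y)\ge\lambda(X-Y).$$
If $X>Y$ at time $t_0$, then $\|\Delta\|$ grows exponentially in $s$. This is impossible, because $\|\Delta\|=O(s^{1/L})$.

The positions at time $t_0$ of all such trajectories therefore satisfy $\|\Pi\Delta\|\le\|(\mathrm{Id}-\Pi)\Delta\|$ pairwise. They lie on a Lipschitz graph over a proper subspace, which is a null set. The inverse of the flow map is locally Lipschitz, so the corresponding initialisations also form a null set.

Finally, countably many of these open $\delta$-balls cover the set of all unstable limits. By (12), a regular trajectory with an unstable limit remains in one of them from some integer time on. A countable union of null sets is null, which completes the proof. ∎

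### B.2 Proof of Proposition 3.2

The hypothesis implies $I\ne\emptyset$. Let $r$ be the smallest norm of a feasible point of $(P_I)$, and let $\underline m=\min_{i\in I}m_i$. By compactness, there are $\delta,\eta>0$ such that every feasible point of norm at most $r+\eta$ has $m_i\le-1-\delta$ for all $i\notin I$. On the cone
$$\mathcal C=\{\theta:\ \underline m(\theta)>0,\ \|\theta\|\le(r+\eta)\,\underline m(\theta)^{1/L}\},$$
we therefore have $m_i\le-(1+\delta)\underline m$ for $i\notin I$.

Define $F$ as in Step 1, with $D$ the complement of $I$. At points of $\mathcal C$ with large norm, $F\asymp e^{-\underline m}\asymp\sum\phi_{ik}$. Thus (6) holds there with uniform constants, and so do (7)–(9). In this region, $\rho$ and $u$ increase along the flow and $V$ decreases.

Let $w$ be a minimiser, and start within distance $1$ of $Mw$. As long as the trajectory is in $\mathcal C$, the decrease of $V$ and (6) give $\|\theta\|/\underline m^{1/L}\le r+o(1)$, uniformly as $M\to\infty$. For large $M$, the trajectory therefore never leaves $\mathcal C$. ∎

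### B.3 Proofs of Lemma 3.3, Theorem 3.4 and Corollary 3.5

**Proof of Lemma 3.3.** For part 1, linear independence gives (4) at every $\theta$, with $L=1$. The function $t\mapsto\|\nabla R(\theta_t)\|$ is square integrable and Lipschitz, so it tends to zero. By (2) and (4), $|m_i|\to\infty$ for all $i$.

Step 1 of Section B.1 now applies. It gives $\gamma(\theta)=u+O(1)$ and $\|\theta'\|\le C$. Hence $\gamma(\theta)/\|\theta\|\ge c$ eventually, and the trajectory is regular.

For part 2, let $q>0$ be the degree of homogeneity in $x$, and write $x_i=r_i\hat x_i$ with $\|\hat x_i\|=1$. Suppose that a point with $\gamma>0$ is not regular, and rescale it so that $\gamma=1$. If $T$ is its set of active examples, then $(\pm r_i^{-q})_{i\in T}$ is a critical value of $\theta\mapsto(z(\theta,\hat x_i))_{i\in T}$ for some choice of signs.

For fixed directions $\hat x_i$, (F2) shows that this happens only for a null set of radii. The exceptional set of inputs is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. ∎

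**Proof of Theorem 3.4.** The only KKT point of the convex problem $(P_I)$ is $w_I$. The first statement therefore follows from Theorem 3.1 and Lemma 3.3.

For the converse, the trajectories constructed in Section B.2 remain in $\mathcal C$. Their limits have no active pair outside $I$. By (10) and (12), these limits equal $w_I$. ∎

**Proof of Corollary 3.5.** If $I$ is terminal, then $w_I$ satisfies all constraints of the relabelled problem, so it solves that problem. Its multipliers are unique by linear independence, which gives $S(\hat y)\subseteq I$.

Conversely, if $S(\hat y)\subseteq I$, then the solution of the relabelled problem is a KKT point of $(P_I)$. It therefore equals $w_I$, and $I$ is terminal. The probability formula follows because $S(y)$ depends only on the clean sample. ∎

### B.4 Proof of Proposition 3.6

For part 1, order the inputs increasingly. Put $r_i=e^{-(x_{i+1}-x_i)}$ for $1\le i<n$, and $r_0=r_n=0$. The inverse $Q$ of the Gram matrix is tridiagonal, with
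$$Q_{i,i+1}=-\frac{r_i}{1-r_i^2},\qquad Q_{ii}=\frac1{1-r_{i-1}^2}+\frac1{1-r_i^2}-1.$$
For every labelling $\hat y$,
$$\hat y_i(Q\hat y)_i\ge\frac1{1+r_{i-1}}+\frac1{1+r_i}-1>0.$$
The interpolant of $\hat y$ thus satisfies the KKT conditions with all multipliers positive. Every example is a support vector, and Corollary 3.5 applies.

For part 2, it suffices by Corollary 3.5 to show that $|S(y)|\to\infty$ almost surely. Almost surely, the infinite sample consists of distinct points and is dense in $\mathcal X$. The clean maximum-margin function is
$$f_n=\sum_{i\in S(y)}\lambda_iy_i\mathsf k(x_i,\cdot),\qquad\sum_i\lambda_i=\|f_n\|^2\le C.$$

Suppose that $|S(y)|$ is bounded along a subsequence. Passing to a further subsequence, the support vectors and their weights converge. Then $f_n$ converges uniformly to a finite kernel expansion $f$ with $yf\ge1$ on $\mathcal X$. Support vectors with the same limit have the same label, so their weights add. Since $f\ne0$, some limit point $x_*$ has total weight $\lambda>0$. It satisfies $y(x_*)f(x_*)=1$.

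Take a unit-speed curve $\psi$ in $\mathcal X$ with $\psi(0)=x_*$. The terms of $f$ centred elsewhere are differentiable at $x_*$. The cusp condition therefore gives
$$y(x_*)\big(f(\psi(t))+f(\psi(-t))\big)=2-2c\lambda t+o(t)\qquad(t\downarrow0).$$
This contradicts $yf\ge1$. ∎

### B.5 Proof of Theorem 3.7

All estimates in this section and the next hold with probability tending to one. Let $\nu_i=y_i\tilde y_i$, let $Z$ be the Gram matrix of the vectors $y_i\zeta_i$, and let $E=Z-\mathrm{Id}$. By (F3), $\|E\|=O(\sqrt{n/d})=o(1)$.

For $w=\sum_ib_iy_ix_i$, the margins with respect to the clean labels are
$$f_i=y_i\langle w,x_i\rangle=W+b_i+\eta_i,\qquad W=\beta\sum_jb_j,\qquad\eta=Eb,\tag{15}$$
and $\|w\|^2=W^2/\beta+b^\top Zb$.

We describe a labelling $\hat y$ by the signs $\chi_i=y_i\hat y_i$. The KKT conditions of its margin problem read
$$\chi_ib_i=\big(1-\chi_i(W+\eta_i)\big)_+.\tag{16}$$

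**Step 1: No labelling close to the clean one, or to its opposite, is terminal.** Suppose that $\chi$ has $k$ negative entries, and put $\bar k=\max(k,1)$. There are at most $\exp(\bar k\log(en/\bar k))$ such labellings. Conditionally on the clean sample, a labelling with support set $S$ is terminal with probability at most $(1-\omega)^{|S|}$.

By a union bound, for a suitable constant $C\geq1$, every terminal labelling satisfies
$$|S|\le s:=\lceil C\bar k\log(en/\bar k)\rceil.$$
Fix $\delta>0$ so small that $3s\le n$ whenever $k\le\delta n$. Suppose that a labelling with $k\le\delta n$ is terminal.

We obtain a feasible vector for its margin problem by taking first coordinate $1/\sqrt\beta$ and a remaining part with inner product $\chi_i-1$ with each $y_i\zeta_i$. This vector can be chosen with squared norm at most $1/\beta+8k$. Hence the solution has $\|b\|^2\le C\bar k$.

Choose a set $T$ of $3s$ indices that contains $S$ and all indices with $\chi_i=-1$. By (F3),
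$$Q:=\sum_{i\in T}|\eta_i|\le\sqrt{3s}\,\|E_{TT}\|\,\|b\|\le C\bar k\sqrt{\frac{\bar k\log^3(en/\bar k)}{d}}\le C\bar k\sqrt{\frac nd}=o(\bar k).$$
At least $s$ indices in $T$ have $\chi_i=1$ and $b_i=0$. One of them has $|\eta_i|\le Q/s$, so (16) gives $1-W\le Q/s=o(1)$.

By (16) again, the positive $b_i$ sum to at most $2Q$, and the $b_i$ with $\chi_i=-1$ sum to at most $Q-k$. Therefore
$$W/\beta=\sum_ib_i\le3Q-k\le o(1).$$
This contradicts $W\ge1-o(1)$. Replacing $(\chi,b)$ by $(-\chi,-b)$ excludes labellings with at most $\delta n$ positive entries in the same way.

**Step 2: The remaining labellings, and part 1.** Suppose that a fraction $\pi\in[\delta,1-\delta]$ of the entries of $\chi$ is negative, for any fixed $\delta>0$. Interpolating $\chi$ with the last $d$ coordinates shows that $\|w\|^2\le2n$. Hence $\|b\|$ and $|W|$ are $O(\sqrt n)$, and $\|\eta\|^2=O(n^2/d)$.

Summing the values of $b_i$ given by (16), and dividing by $n$, gives
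$$(1-\pi)(1-W)_+-\pi(1+W)_+=o(1).$$
The left side decreases in $W$ with slope at most $-\delta$, and vanishes at $W=1-2\pi$. Consequently,
$$W=1-2\pi+o(1),\qquad\|b-(\chi-W\mathbf 1)\|=o(\sqrt n),\qquad\|w\|^2=(4\pi(1-\pi)+o(1))\,n.\tag{17}$$
These estimates are uniform over such labellings. They also hold uniformly for subsamples of size $n-o(n)$.

If $b_i=0$, then (16) gives $|\eta_i|\ge1-|W|\ge\delta$. Thus only $O(n^2/d)$ examples are not support vectors. Part 1 follows from Step 1, Corollary 3.5 and Theorem 3.4.

**Step 3: Part 2.** Let $P=\beta\mathbf 1\mathbf 1^\top+Z$ and $b^*=P^{-1}\nu$. The Sherman–Morrison formula gives
$$\big\|P^{-1}-(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)\big\|=o(1),\qquad b^*=Z^{-1}(\nu-W^*\mathbf 1),\qquad W^*=1-2\omega+o(1).$$

We need a coordinatewise estimate. Let $r\ne0$ be independent of $Z$. By orthogonal invariance, $Z^{-1}r=\lambda r+\varrho U$, where $U$ is uniform on the unit sphere of $r^\perp$ and $\lambda=1+o(1)$.

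The component of $Er$ orthogonal to $r$ has squared norm $\|r\|^2/d^2$ times a product of chi-squared variables with $d$ and $n-1$ degrees of freedom. Since $\|Z^{-1}-\mathrm{Id}+E\|=O(n/d)$, we obtain $\varrho=(1+o(1))\|r\|\sqrt{n/d}$. Also $\|U\|_\infty\le(1+o(1))\sqrt{2\log n/n}$. Hence
$$\|Z^{-1}r-r\|_\infty\le(1+o(1))\|r\|\sqrt{2\log n/d}+o(\|r\|_\infty).$$

Taking $r=\mathbf 1$ shows that $\|Z^{-1}\mathbf 1\|_\infty=O(1)$ when $d\geq d_c$. Next take $r=\nu-(1-2\omega)\mathbf 1$, for which $\|r\|^2\sim4\omega(1-\omega)n$. This gives
$$\|b^*-r\|_\infty\le2\omega\sqrt{d_c/d}+o(1).$$
Since $\nu_ir_i\in\{2\omega,\,2-2\omega\}$ and $d\ge(1+\varepsilon)d_c$, there is $c>0$ such that
$$c\le\nu_ib_i^*\le2-c\qquad\text{for all }i.\tag{18}$$

Consider a terminal labelling, and let $T$ be the complement of its support set. By Steps 1 and 2, $|T|=o(n)$. By Corollary 3.5, the vector $v=f-\nu$ vanishes outside $T$. Since $b-b^*=P^{-1}v$ and $b_T=0$, we have $(P^{-1})_{TT}v_T=-b_T^*$.

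The matrix $(P^{-1})_{TT}$ is within $o(1)$ of the identity. Therefore
$$\|v_T+b_T^*\|\le o(1)\sqrt{|T|}.$$
However, $|f_i|\ge1$ means that $\nu_iv_i\ge0$ or $\nu_iv_i\le-2$. By (18), $|v_i+b_i^*|\ge c$ for every $i\in T$. Hence $T$ is empty, and the labelling is $\tilde y$.

By Theorem 3.4, almost every trajectory converges in direction to the maximum-margin classifier of the full noisy sample. This is also the limiting direction for CCE (Soudry et al., 2018; Lyu and Li, 2020).

**Step 4: Part 3.** Condition on $\nu$, and fix a set $M$ of $\lfloor n/\log n\rfloor$ mislabelled examples. Let $w^0$ be the maximum-margin solution for the sample without $M$. For $j\in M$, let $w^j$ be the solution for the sample without $j$.

By (17), all these vectors have $W=1-2\omega+o(1)$ and squared norm $(4\omega(1-\omega)+o(1))n$. The vector $w^0$ is the projection of the origin onto a convex set containing $w^j$. Thus, uniformly in $j$,
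$$\|w^j-w^0\|^2\le\|w^j\|^2-\|w^0\|^2=o(n).$$

Put $\sigma^2=4\omega(1-\omega)n/d$. Given $w^0$, the variables $y_j\langle w^0,x_j\rangle$ for $j\in M$ are independent Gaussians. Their mean is $1-2\omega+o(1)$ and their variance is $(1+o(1))\sigma^2$.

For each $j$, the difference $w^j-w^0$ is independent of $\zeta_j$. A union bound therefore gives
$$\max_{j\in M}|\langle w^j-w^0,x_j\rangle|=o(1)+o(\sigma\sqrt{\log n}).$$
Consequently,
$$\max_{j\in M}y_j\langle w^j,x_j\rangle=1-2\omega+(1+o(1))\sigma\sqrt{2\log n}+o(1).$$
Since $\sigma\sqrt{2\log n}=2\omega\sqrt{d_c/d}\ge2\omega/\sqrt{1-\varepsilon}$, this maximum exceeds $1$. Hence $m_j(w^j)<-1$ for some mislabelled $j$, and the complement of $\{j\}$ is strictly terminal. Proposition 3.2 completes the proof. ∎

### B.6 Proof of Theorem 3.8

Write $\theta_t=\sum_ib_iy_ix_i$ and use the notation of (15). The flow is
$$\dot b_i=\nu_i\phi(f_i),\qquad b_i(0)=0,\qquad\phi(f)=\frac{2e^f}{(1+e^f)^2}.$$
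Thus $c_i:=\nu_ib_i$ is non-negative and increasing. The function $\log\phi$ is $1$-Lipschitz, and $\frac12e^{-|f|}\le\phi(f)\le2e^{-|f|}$.

The absolute row sums of $E$ are at most
$$\varepsilon_n:=\sqrt n\,\|E\|=O(n/\sqrt d)=o(1/\log n),$$
so $\|\eta\|_\infty\le\varepsilon_n\max_ic_i$. We refer to the correctly labelled and the mislabelled examples as the two *groups*. Their sizes are $(1-\omega+o(1))n$ and $(\omega+o(1))n$.

**Step 1: The signal is learned.** Fix a sufficiently small constant $\delta>0$. While $\max_ic_i\le\delta$, we have $|f_i-W|\le2\delta$, and hence
$$\dot W\ge cn\,\phi(W),\qquad\dot c_i\le C\phi(W).\tag{19}$$
It follows that $c_i\le CW/n$. Therefore $W$ reaches $\sqrt n$ at a time $t_1\le Ce^{\sqrt n}$, when $\max_ic_i=o(1)$. On $(0,t_1]$, all $f_i\ge W-2\max_jc_j$ are positive.

**Step 2: The plateau.** Let $t_2$ be the first time after $t_1$ at which $W$ returns to $\sqrt n$. Define the clock $v$ by $\dot v=2e^{-W}$ and $v(t_1)=0$.

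While $W\ge\sqrt n$ and the $b_i$ are bounded, $\phi(f_i)=(2+o(1))e^{-W-b_i}$. Thus $de^{b_i}/dv=\nu_i+o(1)$. Integrating, we find that up to time $t_2$, uniformly for $v$ in any compact subset of $[0,1)$,
$$b_i=\log(1+\nu_iv)+o(1),\qquad W=\beta n\,(G(v)+o(1)),\tag{20}$$
where
$$G(v)=(1-\omega)\log(1+v)+\omega\log(1-v).$$
In particular, the $b_i$ do stay bounded on such sets.

The function $G$ is strictly concave, with $G(0)=0$ and maximum $G(1-2\omega)=\mathsf C(\omega)$. It has one further zero $v_*\in(1-2\omega,1)$, and $G'(v_*)<0$. For small $v$, $W$ increases by (19). Together with (20), this shows that $t_2$ is finite and that $v(t_2)=v_*+o(1)$. Hence
$$t_2=t_1+\frac12\int_0^{v(t_2)}e^W\,dv=\exp\big(n(\beta\mathsf C(\omega)+o(1))\big).$$
On $[t_1,t_2]$, all $f_i\ge\sqrt n-O(1)$ are positive. This proves the first claim.

**Step 3: The wrong labels are fitted.** Fix a large constant $B$, and follow the flow from $t_2$ until $\max_ic_i=B$.

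We first show that $|W|\le\sqrt n$ during this period. Each term $\nu_ie^{-b_i}$ decreases with time. At $W=\sqrt n$, equation (20) therefore gives
$$\dot W=2\beta e^{-W}\Big(\sum_i\nu_ie^{-b_i}+o(n)\Big)\le2\beta ne^{-W}\big(G'(v_*)+o(1)\big)<0.$$
At $W=-\sqrt n$, we have $\dot W>0$, because $\sum_i\nu_ie^{b_i}\ge\sum_i\nu_i\ge cn$. So $|W|\le\sqrt n$. In particular, $\dot c_i\ge ce^{-\sqrt n}$, and the period has length $e^{o(n)}$.

For $i,j$ in the same group, from time zero until the end of this period,
$$|\dot c_i-\dot c_j|\le(\dot c_i+\dot c_j)\big(|c_i-c_j|+2\varepsilon_nB\big).$$
Since $\int(\dot c_i+\dot c_j)\,dt\le2B$, Grönwall's inequality gives $c_i-c_j=o(1)$.

Choose one representative of each group, and denote them by $+$ and $-$. The bound $|W|\le\sqrt n$ now implies
$$(1-\omega)c_+-\omega c_-=o(1)$$
throughout the period. At its end, $c_-=B+o(1)$. Apply Cauchy's mean value theorem to $c_+$ and $c_-$, from the time at which $c_-=B/2$ until the end of the period. This gives a time $t_3$ at which
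$$\frac{\phi(f_+)}{\phi(f_-)}=\frac{\omega}{1-\omega}+o(1),\qquad f_+-f_-\ge B/2-o(1).$$
The first relation bounds $\big||f_+|-|f_-|\big|$ by a constant that depends only on $\omega$. For large $B$, it follows that $f_+\ge B/4-C$ and $f_-\le-B/4+C$, with $C$ independent of $B$.

We choose $B$ so that at time $t_3$ all labels are fitted and $R\le\omega n/4$. At this time, the margins within each group differ by $o(1)$.

**Step 4: The wrong labels stay fitted.** Continue for as long as the margins within each group differ by at most $1$. No margin can reach zero during this time. Otherwise, a whole group would have loss at least $2/(1+e)$ per example, contradicting $R\le\omega n/4$.

For a fitted example, $h(p_i)/2\le\phi(f_i)\le h(p_i)$. Since $Z\succeq\mathrm{Id}/2$,
$$-\dot R\ge\frac12\sum_i\phi(f_i)^2\ge\frac{R^2}{8n},\qquad\text{so}\qquad R\le\frac{8n}{t-t_3+8}.$$
Losses within a group are comparable, so $\max_i\phi(f_i)\le CR/n$.

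If $m_i\ge m_j$ for two examples in the same group, then $\phi(f_i)\le\phi(f_j)$. By (15),
$$\frac d{dt}(m_i-m_j)\le2\varepsilon_n\max_l\phi(f_l)\le\frac{C\varepsilon_n}{t-t_3+8}.$$
Up to time $t_3+8n$, the differences therefore grow by at most $C\varepsilon_n\log n=o(1)$, and the estimates remain valid. At that time, $R<1=h(1/2)$. Since $R$ decreases, every label is fitted from then on. As $t_3+8n\le t_2+e^{o(n)}$, the second claim follows.

**Step 5: Cross-entropy.** The CCE objective $R_{\mathrm{CCE}}$ is convex. Its gradient flow from zero therefore satisfies
$$R_{\mathrm{CCE}}(\theta_t)\le R_{\mathrm{CCE}}(w)+\frac{\|w\|^2}{2t}\qquad\text{for every }w.$$
Choose $w$ with all margins equal to $\log(4n)$ and $\|w\|^2\le2n\log^2(4n)$. For $t\ge3n\log^2(4n)$, the right side is at most $1/4+1/3<\log2$. Hence every label is fitted. ∎
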